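# A Short Proof That the Ellipsoid Method Generates Dual Variables

Claude

*Autonomous unpublished manuscript*

Burrell and Todd showed that, for a system of linear inequalities that includes bounds on the variables, the ellipsoid method can be arranged so that each ellipsoid comes with a certificate that it contains the feasible region. Each ellipsoid also yields dual variables whose bounds are at least as good as its own. We derive their bound from one tangent-plane inequality for a convex quadratic. We also recover their volume guarantee with an update that averages two lower bounds and needs neither the removal of a constraint nor minimum-volume formulae. Arithmetic is assumed exact.

*Key words.* Ellipsoid method, linear inequalities, duality, Farkas certificates.

**1. Introduction.** The ellipsoid method of Yudin and Nemirovsky [9], with which Khachiyan [3] proved linear programming polynomially solvable, looks for a point of

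$$X=\{x\in R^n: A^Tx\le u\} \tag{1}$$

by enclosing $X$ in ellipsoids of decreasing volume. In its usual form it leaves no evidence that can be checked without repeating the run. One would like a certificate that the current ellipsoid contains $X$, and dual variables for the bounds that the ellipsoid implies. When infeasibility is detected, one would also like a vector $\mu$ with

$$A\mu=0,\qquad \mu\ge0,\qquad u^T\mu<0. \tag{2}$$

Burrell and Todd [1] obtained all three for systems that include bounds on the variables. They define each ellipsoid by a nonnegative combination of the inequalities $(a_i^Tx-l_i)(a_i^Tx-u_i)\le0$, where $l_i$ is a lower bound on $a_i^Tx$ over $X$. Their main theorem (Theorem 3.2 of [1], together with Proposition 3.1) gives an explicit dual vector that bounds $a_j^Tx$ from below at least as well as the ellipsoid does. They then show that the representation can be maintained while the volume falls by the factor $\exp(-1/(2(n+1)))$ at each step.

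Their proof of the theorem introduces an auxiliary quantity for each constraint, rewrites a quotient in two ways, and separates cases by sign. Their update removes the violated constraint, proves that the remaining matrix is still positive definite, recomputes the ellipsoid, and restores the constraint using the minimum-volume formulae of Todd [7].

We prove both results, in exact arithmetic, without these steps. For the theorem, we regard the defining quadratic as a function of the vector of constraint values. It then vanishes at every corner of the box of bounds, and the dual vector is a multiple of its gradient at another of its zeros. Convexity gives the bound immediately. For the update, we keep the old term of the violated constraint and merge the new cut into it. The resulting iterates may differ from those of [1], but they carry the same kinds of certificate and the same volume guarantee.

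The representation and the dual vector are those of [1]. The bound is reviewed by Lamperski, Freund, and Todd [4, Proposition 5.1] and extended to more general quadratic forms by Dadush, Végh, and Zambelli [2, §6]. Closest to our proof of it is Todd [8]. His Theorem 1 handles the case of an empty ellipsoid by the Cauchy–Schwarz inequality, and his §4 views the ellipsoid as a slice of one containing the box in order to interpret a potential function. The lower-bound theorem itself he quotes from [1].

Our update also has precedents. Adding a multiple of a slab inequality to the old quadratic goes back to [7], and is used to derive the volume estimate in [2, §6.3.2]. Quadratics belonging to the same constraint are combined in [4, Remark 6.2], within an update that first weakens the lower bound and guarantees the factor $\exp(-1/(2(m+1)))$ for $m$ inequalities.

The representation is set up in §2 and the main theorem is proved in §3. The update occupies §4, and §5 assembles the algorithm. In §6 we comment on the result and add an iteration bound for infeasible systems. No proof relies on a result from the references.

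Throughout, $A$ is $n\times m$ with nonzero columns $a_i$, and $e_i$ is a coordinate vector. The entrywise positive and negative parts of a vector or matrix $C$ are $C_+$ and $C_-$, so that $C=C_+-C_-$.

**2. Ellipsoids with a certificate of containment.** Suppose that $l\in R^m$ and an $m\times m$ matrix $\Lambda$ satisfy

$$A\Lambda=-A,\qquad \Lambda\ge0,\qquad l=-\Lambda^Tu. \tag{3}$$

For $x\in X$ we then have $A^Tx=-\Lambda^TA^Tx\ge l$. Thus the $i$th column of $\Lambda$ is a dual vector for the bound $l_i$.

Let $D=\operatorname{diag}(d_1,\dots,d_m)\ge0$ with $ADA^T$ nonsingular, and put

$$Q(w)=\sum_{i=1}^m d_i(w_i-l_i)(w_i-u_i),\qquad q(x)=Q(A^Tx),\qquad E=\{x:q(x)\le0\}. \tag{4}$$

Each term of $q$ is nonpositive on $X$, so $X\subseteq E$. With

$$r=\tfrac12(u+l),\qquad B=(ADA^T)^{-1},\qquad y=BADr, \tag{5}$$

completing the square gives $q(x)=(x-y)^TB^{-1}(x-y)-\Psi$, where $\Psi=-\min q$. If $\Psi>0$, dividing $D$ by $\Psi$ changes neither $E$ nor $y$ and gives

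$$q(x)=(x-y)^TB^{-1}(x-y)-1. \tag{6}$$

We call $E$ a *certified ellipsoid* when it is given by data $(D,l,\Lambda)$ satisfying (3)–(6).

Bounds $l_x\le x\le u_x$ on the variables, with $l_x<u_x$, supply a first certified ellipsoid. Order the constraints so that $A=[I,-I,\tilde A]$ and $u^T=(u_x^T,-l_x^T,\tilde b^T)$. Take

$$\Lambda^T=[A_-^T,\ A_+^T,\ 0],\qquad l=-\Lambda^Tu.$$

Then (3) holds, and the first $n$ components of $l$ form $l_x$. Let $R_0=\frac12\|u_x-l_x\|$, and set $d_i=R_0^{-2}$ for $i\le n$ and $d_i=0$ otherwise. This gives the ball of radius $R_0$ circumscribing the box of variable bounds. The starting ellipsoid of [1], with $d_i=4/(n(u_i-l_i)^2)$ for $i\le n$, is also certified.

**3. Obtaining lower bounds by convexity.** Fix a nonzero $a\in R^n$, for instance a column of $A$, and put

$$\gamma=a^TBa,\qquad z=y-\gamma^{-1/2}Ba. \tag{7}$$

By (6), $q(z)=0$, and by the Cauchy–Schwarz inequality $a^Tz=a^Ty-\gamma^{1/2}$ is the minimum of $a^Tx$ over $E$. The dual vector of [1] and its objective value are

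$$\lambda=\gamma^{1/2}D(A^Tz-r),\qquad f(\lambda)=l^T\lambda_--u^T\lambda_+. \tag{8}$$

**PROPOSITION 3.1.** *The vector in (8) satisfies $A\lambda=-a$.*

**PROOF.** By (5) and (7), $A\lambda=\gamma^{1/2}B^{-1}(z-y)=-a$. ■

Now let $w=A^Tz$, so that $Q(w)=0$. Since $\nabla Q(w)=2D(w-r)$, the vector $\lambda$ is a positive multiple of $\nabla Q(w)$.

Let $c$ be the corner with $c_i=u_i$ where $\lambda_i>0$ and $c_i=l_i$ elsewhere, so that $\lambda^Tc=-f(\lambda)$. Every term of $Q(c)$ has a zero factor, so $Q(c)=0$. As $Q$ is convex,

$$\nabla Q(w)^T(c-w)\le Q(c)-Q(w)=0. \tag{9}$$

Hence $-f(\lambda)=\lambda^Tc\le\lambda^Tw=(A\lambda)^Tz=-a^Tz$. This is the main theorem.

**THEOREM 3.2** (Burrell and Todd). *Let $D\ge0$ be diagonal, with $ADA^T$ nonsingular, and scaled so that (6) holds. For every $a\ne0$, the vector $\lambda$ in (8) satisfies*

$$f(\lambda)\ \ge\ a^Tz=\min\{a^Tx:x\in E\}.\qquad ■$$

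To state the bound in terms of the original inequalities alone, assume (3) and set, as in [1],

$$\bar\lambda=\lambda_++\Lambda\lambda_-.$$

Then

$$\bar\lambda\ge0,\qquad A\bar\lambda=A\lambda=-a,\qquad -u^T\bar\lambda=f(\lambda), \tag{10}$$

so $a^Tx=-\bar\lambda^TA^Tx\ge f(\lambda)$ for every $x\in X$.

**4. Updating the ellipsoid by averaging.** Let $E$ be a certified ellipsoid whose center violates the $j$th constraint, and apply §3 with $a=a_j$. Let $\nu$ be whichever of $\bar\lambda$ and $\Lambda e_j$ proves the larger bound, and call that bound $p$. Thus

$$\nu\ge0,\qquad A\nu=-a_j,\qquad p=-u^T\nu=\max\{f(\lambda),l_j\}.$$

If $p>u_j$, then $\mu=\nu+e_j$ satisfies (2). Otherwise Theorem 3.2 gives

$$a_j^Ty-\gamma^{1/2}\le p\le u_j<a_j^Ty, \tag{11}$$

which we assume for the rest of this section.

4.1. *Merging the cut.* Given a weight $\delta>0$, define

$$\bar d_j=d_j+\delta,\qquad \bar l_j=\frac{d_jl_j+\delta p}{d_j+\delta},\qquad \bar\Lambda e_j=\frac{d_j\Lambda e_j+\delta\nu}{d_j+\delta}, \tag{12}$$

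and leave all other weights, bounds and columns unchanged. Let $\bar q$ and $\bar E$ be formed from $\bar D$ and $\bar l$ as in (4).

**PROPOSITION 4.1.** *The pair $(\bar l,\bar\Lambda)$ satisfies (3), $\bar l\ge l$, and*

$$\bar q(x)=q(x)+\delta\,(a_j^Tx-p)(a_j^Tx-u_j). \tag{13}$$

**PROOF.** Conditions (3) apply column by column and are preserved by averaging. Since $p\ge l_j$, we have $\bar l_j\ge l_j$. For (13), multiply the identity $\bar d_j(t-\bar l_j)=d_j(t-l_j)+\delta(t-p)$ by $t-u_j$ and put $t=a_j^Tx$. ■

4.2. *Estimating the volume.* There is no need to optimize the weight.

**PROPOSITION 4.2.** *Assume (11) and take $\delta=2/(n\gamma)$. Then $A\bar DA^T$ is positive definite, $\bar\Psi=-\min\bar q$ is positive, and*

$$\operatorname{vol}\bar E<e^{-1/(2(n+1))}\operatorname{vol}E.$$

**PROOF.** The matrix $A\bar DA^T=B^{-1}+\delta a_ja_j^T$ is positive definite. Choose affine coordinates $\xi$ in which $q=\|\xi\|^2-1$ and $\xi_1=\gamma^{-1/2}a_j^T(y-x)$; these are obtained by rotating $B^{-1/2}(x-y)$ by a suitable orthogonal matrix. Put

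$$\kappa=\frac2n,\qquad \alpha=\frac{a_j^Ty-u_j}{\gamma^{1/2}},\qquad \beta=\frac{a_j^Ty-p}{\gamma^{1/2}}.$$

By (11), $0<\alpha\le\beta\le1$. By (13),

$$\bar q=\|\xi\|^2-1+\kappa(\xi_1-\alpha)(\xi_1-\beta)=(1+\kappa)\Big(\xi_1-\frac{\alpha+\beta}{n+2}\Big)^2+\sum_{i>1}\xi_i^2-\bar\Psi,$$

where

$$\bar\Psi=1-\frac{\kappa\,\alpha\beta}{1+\kappa}+\frac{\kappa^2(\beta-\alpha)^2}{4(1+\kappa)}. \tag{14}$$

Consequently

$$0<\bar\Psi\le\rho,\qquad\text{where}\quad \rho=1+\frac{\kappa^2}{4(1+\kappa)}=1+\frac1{n(n+2)}.$$

We have $\rho^n\le e^{1/(n+2)}$, and $\ln(1+\kappa)=\int_n^{n+2}dt/t\ge2/(n+1)$ because $1/t$ is convex. Therefore

$$\Big(\frac{\operatorname{vol}\bar E}{\operatorname{vol}E}\Big)^2=\frac{\bar\Psi^n}{1+\kappa}\le\frac{\rho^n}{1+\kappa}<e^{-1/(n+1)}.\qquad ■ \tag{15}$$

**5. The algorithm.** The preceding sections give the following method.

**Initialization.** Take any certified ellipsoid, such as one of those in §2.

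**Iteration.** If $A^Ty\le u$, stop with $y$. Otherwise choose $j$ with $a_j^Ty>u_j$, and compute $\nu$ and $p$ as in §4. If $p>u_j$, stop with $\mu=\nu+e_j$. Otherwise apply (12) with $\delta=2/(n\gamma)$, divide $\bar D$ by the number $\bar\Psi$ in (14), and repeat.

It is not necessary to recompute the center and matrix from (5). The completed square above and the rank-one inversion formula give their new values as

$$y-\frac{\alpha+\beta}{n+2}\,\frac{Ba_j}{\gamma^{1/2}}\qquad\text{and}\qquad \bar\Psi\Big(B-\frac{2}{n+2}\,\frac{Ba_ja_j^TB}{\gamma}\Big).$$

Theorem 3.2, equation (10), and Propositions 4.1 and 4.2 together yield the remaining claims of the introduction.

**THEOREM 5.1.** *Start from a certified ellipsoid and use exact arithmetic. Each iteration either returns a point of $X$, returns a solution of (2), or produces a certified ellipsoid whose volume is less than $e^{-1/(2(n+1))}$ times that of the previous one. No lower bound $l_i$ ever decreases. For each ellipsoid $E$ generated and each $a\ne0$, the vector $\bar\lambda$ of §3 satisfies $\bar\lambda\ge0$, $A\bar\lambda=-a$, and $-u^T\bar\lambda\ge\min_{x\in E}a^Tx$.* ■

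In particular, if $X$ has positive volume and $E_0$ is the starting ellipsoid, a point of $X$ is found after at most $2(n+1)\ln(\operatorname{vol}E_0/\operatorname{vol}X)$ updates.

**6. Discussion.** Keeping the second-order term in (9) gives the exact gain over the ellipsoid's bound:

$$f(\lambda)-a^Tz=\tfrac12\gamma^{1/2}(c-w)^TD(c-w).$$

The terms of this sum are the squares discarded, case by case, in [1]. Also, since $a$ is arbitrary in §3, it may be an objective vector. Every ellipsoid then provides a feasible solution to the dual of $\min\{a^Tx:x\in X\}$.

The bound $\bar l_j$ that we store may be weaker than the bound $p$ just proved, and an individual step of [1] may reduce the volume by more than ours. However, Proposition 4.1 allows any positive weight. For $n\ge2$ and $p<u_j$, the smallest ellipsoid containing $\{x\in E:p\le a_j^Tx\le u_j\}$ is defined by (13) for a suitable $\delta$, as shown in [7]. Thus that ellipsoid too can be certified without removing a constraint.

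The fixed weight has one further consequence, which is not needed above. The analysis in [1] does not bound the time until a solution of (2) appears. The algorithm of [4] finds one in a number of iterations of order $m^2$ times a logarithm. For the present method $m^2$ can be replaced by $n^2$. Bounds of this order for approximate certificates appear in [2] and [5], and the comparison of trace and determinant below is a device of Shor [6].

**PROPOSITION 6.1.** *Suppose that $X$ is empty, that the columns of $A$ have unit length, and that the algorithm starts from the ball of §2 and always chooses a most violated constraint. Let $\tau=\min_x\max_i(a_i^Tx-u_i)>0$. Then a solution of (2) is returned after at most $n(n+1)\ln(1+6R_0^2/\tau^2)$ updates.*

**PROOF.** At every update, (11) gives $\gamma^{1/2}\ge a_j^Ty-u_j\ge\tau$, so $\delta\le2/(n\tau^2)$. Let $\bar\Psi_1,\bar\Psi_2,\dots$ be the successive scaling factors, let $B_k$ be the matrix $B$ after $k$ updates, and put $G_k=\bar\Psi_1\cdots\bar\Psi_kB_k^{-1}$. Then $G_0=R_0^{-2}I$ and

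$$G_{k+1}=\bar\Psi_1\cdots\bar\Psi_k\,(B_k^{-1}+\delta a_ja_j^T).$$

This step multiplies the determinant by $1+\kappa$ and adds at most $2\rho^k/(n\tau^2)$ to the trace. Since $\sum_{i<k}\rho^i\le n(n+2)\rho^k$ and $2(n+2)/n\le6$,

$$\det G_k=(1+\kappa)^kR_0^{-2n},\qquad \tfrac1n\operatorname{tr}G_k\le\rho^k(R_0^{-2}+6\tau^{-2}).$$

Now $\det G_k\le(\frac1n\operatorname{tr}G_k)^n$, so the last inequality of (15) gives

$$e^{k/(n+1)}\le\Big(\frac{1+\kappa}{\rho^n}\Big)^k\le\Big(1+\frac{6R_0^2}{\tau^2}\Big)^n.$$

This bounds $k$ as claimed. Since $X$ is empty, the algorithm can stop only with a solution of (2). ■
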